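\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{enumerate}

\renewcommand{\L}{\mathbb{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{aex}{Example}[section]

\title{Optimal convergence rates of finite range Metropolis-Hastings kernels on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Herv\'e and Ledoux gave an upper bound for the essential spectral radius on $\L^2(\pi)$ of a Metropolis-Hastings kernel on $\R$ whose jumps have length at most $s$. We study how small this radius, and the convergence rate itself, can be made. If the target has a positive continuous density whose tail ratios converge, the slower tail having exponential rate $c\in(0,\infty]$, then the infimum of the essential spectral radius over all proposals is $1/\cosh(cs/2)$, and their bound has the same infimum. For an arbitrary target, the best convergence rate of a reversible kernel of range $s$ lies between $\theta$ and $2\theta/(1+\theta^2)$, where $\theta^2$ is an explicit odds ratio, and we find the best possible bounds in terms of $\theta$. For the Laplace, logistic and Gumbel targets the optimal rate is exactly $1/\cosh(cs/2)$ for every $s$. For the logistic target the optimal reversible kernel is explicit and unique. For even positive log-concave densities with $c<\infty$, this formula holds for all $s$ if and only if the Poincar\'e inequality holds with constant $4/c^2$.
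\end{abstract}

\begin{center}
AMS subject classification: 60J05, 60J22, 47A10

Keywords: Metropolis-Hastings algorithms, Essential spectral radius, Spectral gap, Fastest mixing
\end{center}

\section{Introduction}

Let $\pi$ be a probability measure on $\R$ and let $s>0$. We write $\cR_s(\pi)$ for the set of $\pi$-reversible Markov kernels $P$ such that $P(x,[x-s,x+s])=1$, two kernels being identified when they agree for $\pi$-almost every $x$. Suppose that $\pi$ has a positive continuous density, also written $\pi$. A proposal density $q(x,y)$ then defines the Metropolis-Hastings kernel
$$P(x,dy)=r(x)\,\delta_x(dy)+t(x,y)\,dy,\qquad t(x,y):=\min\Big(q(x,y),\frac{\pi(y)q(y,x)}{\pi(x)}\Big),$$
where $r(x):=1-\int t(x,y)\,dy$. Let $\cM_s(\pi)\subset\cR_s(\pi)$ be the set of such kernels for which $q$ is bounded and continuous on $\R^2$ and vanishes when $|x-y|>s$.

Each $P\in\cR_s(\pi)$ is self-adjoint on the real space $\L^2(\pi)$. With $\Pi f:=\pi(f)1_\R$, its convergence rate is
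$$\varrho_2(P):=\|P-\Pi\|_2,\qquad\text{so that}\quad \|P^n-\Pi\|_2=\varrho_2(P)^n\quad(n\ge1).$$
Its essential spectral radius $r_{ess}(P)$ is, by self-adjointness, the distance from $P$ to the compact operators. In particular $r_{ess}(P)\le\varrho_2(P)$. Herv\'e and Ledoux \cite[Th.~1]{HL} proved that, for $P\in\cM_s(\pi)$ and $a>0$,
\begin{equation}\label{HL}
r_{ess}(P)\le\alpha_a(P):=\max\Big(\sup_{|x|\le a}r(x),\ \sup_{|x|>a}r(x)+\beta_a(t)\Big),
\end{equation}
where
$$\beta_a(t):=\int_{-s}^s\ \sup_{|x|>a}\sqrt{t(x,x+u)\,t(x+u,x)}\,du.$$
For a triangular random walk proposal with $s=1$, they obtained the bounds $0.9843$ for the Laplace target and $0.5$ for the Gauss target. They left the passage from $r_{ess}(P)$ to $\varrho_2(P)$ as a difficult problem.

This paper asks what the best conclusion is that the finite range assumption allows. Given $\pi$ and $s$, how small can $\alpha_a(P)$ and $r_{ess}(P)$ be, and can the same value be reached by $\varrho_2(P)$? Set
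$$\varrho_*(\pi,s):=\inf_{P\in\cR_s(\pi)}\varrho_2(P).$$
We answer the first question for a class of targets containing all those of \cite[Cor.~1]{HL} (Theorem~\ref{th-ess}). For the second, we determine $\varrho_*(\pi,s)$ within a factor $2$ for every target, by bounds which are both attained (Theorem~\ref{th-gap}). We compute it exactly for a class containing the Laplace distribution (Corollary~\ref{cor}). For that target and $s=1$, the infima over $\cM_1(\pi)$ of $r_{ess}$ and of $\varrho_2$ are both $1/\cosh(1/2)\approx0.8868$. The central object is an exactly solvable kernel for the logistic distribution, which turns out to be the unique optimal one (Theorem~\ref{th-eq}).

On a finite graph, the analogue of $\varrho_*$ is the fastest mixing problem of \cite{BDX}. It is solved for the uniform distribution on a path in \cite{BDSX}, and among monotone birth-and-death chains with a log-concave target in \cite{FK}. For a general target, the optimal gap is known to lie, up to constant factors, between $\psi^2/\log d$ and $\psi$, where $\psi$ is the vertex expansion and $d$ the maximal degree \cite{Roch,OZ,KLT}. Theorem~\ref{th-gap} is an inequality of this kind for the line. It involves no degree, its constants are exact, and it remains accurate when the rate is close to $0$. For random walk proposals on $\R$, conductance bounds are given in \cite{JY}, and the choice of the jump law is studied by approximate and numerical methods in \cite{PCPT}. We know of no earlier exact evaluation of $\varrho_*(\pi,s)$ for a positive density on $\R$.

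Several tools are borrowed. Lemma~\ref{lem-low} uses the usual test functions attached to a vertex cut, as in \cite{Roch}. Lemma~\ref{lem-AB} is the classical growth argument of Brooks and Fujiwara \cite{Bro,Fuj}, a bound of Alon-Boppana type; what is new here is the construction of kernels which meet it. Monotone transport from the logistic law appears in \cite{BH}. In the tails we use the Barker proposal of \cite{LZ}. The uniqueness proof adapts the variational argument of \cite{DHKS} for Schr\"odinger operators on $\Z$ without bound states. Finite propagation for the wave equation is used to bound eigenvalues in \cite{CGY,FT}; here it serves to construct a Markov kernel.

\section{Sharp bounds for the convergence rate and the essential spectral radius}

For $x\in\R$, let $p_x:=\pi((-\infty,x))$ and $p'_x:=\pi((x+s,\infty))$ be the masses on the two sides of $[x,x+s]$. Define
\begin{equation}\label{theta}
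\theta(\pi,s):=\sup_{x:\ p_xp'_x>0}\theta_x,\qquad \theta_x:=\sqrt{\frac{p_x\,p'_x}{(1-p_x)(1-p'_x)}}\in(0,1].
\end{equation}
If there is no such $x$, we set $\theta(\pi,s):=0$. In that case $\Pi\in\cR_s(\pi)$ and $\varrho_*(\pi,s)=0$.

\begin{theo}\label{th-gap}
Let $\pi$ be any probability measure on $\R$ with $\theta:=\theta(\pi,s)>0$. Then
\begin{equation}\label{main}
\max\Big(\theta,\ \frac{3\theta-1}{2\theta}\Big)\ \le\ \varrho_*(\pi,s)\ \le\ \frac{2\theta}{1+\theta^2}.
\end{equation}
For every $s>0$ and every value of $\theta$ in $(0,1)$, each of the two bounds is attained by a target with a continuous density.
\end{theo}

For Metropolis-Hastings kernels we use the following assumption.
\begin{itemize}
\item[(A)] The density $\pi$ is positive and continuous, and there exist $c_+,c_-\in(0,\infty]$ such that
$$\forall u>0,\qquad \lim_{x\to\pm\infty}\frac{\pi(x\pm u)}{\pi(x)}=e^{-c_\pm u}.$$
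\end{itemize}
We then set $c:=\min(c_+,c_-)$, with the convention $e^{-\infty}=1/\cosh\infty=0$.

\begin{theo}\label{th-ess}
Under (A), for every $s>0$,
\begin{equation}\label{ess}
\inf_{P\in\cR_s(\pi)}r_{ess}(P)=\inf_{P\in\cM_s(\pi)}r_{ess}(P)=\inf_{P\in\cM_s(\pi)}\ \inf_{a>0}\alpha_a(P)=\frac1{\cosh(cs/2)}
\end{equation}
and
$$\inf_{P\in\cM_s(\pi)}\varrho_2(P)=\varrho_*(\pi,s).$$
A single sequence of kernels in $\cM_s(\pi)$ approaches all these infima.
\end{theo}

\begin{rem}
Every positive log-concave density satisfies (A). So do the targets of \cite[Cor.~1]{HL}. These are even, and the limit $\tau(u):=\lim_{x\to+\infty}\pi(x+u)/\pi(x)\in[0,1]$ exists on $[0,s]$ and is not identically $1$. The limit then exists for all $u>0$ and is multiplicative and nonincreasing, so $\tau(u)=e^{-cu}$ with $c\in(0,\infty]$. In this notation the value in (\ref{ess}) is $2\sqrt{\tau(s)}/(1+\tau(s))$.
\end{rem}

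Under (A), let $F$ be the distribution function of $\pi$ and $G:=\log(F/(1-F))$. Then
\begin{equation}\label{G}
G'=\frac{\pi}{F(1-F)},\qquad \theta_x^2=e^{G(x)-G(x+s)}.
\end{equation}

\begin{cor}\label{cor}
Assume (A) with $c<\infty$, and that $\pi\ge cF(1-F)$ on $\R$. Then, for every $s>0$,
$$\inf_{P\in\cM_s(\pi)}r_{ess}(P)=\inf_{P\in\cM_s(\pi)}\varrho_2(P)=\varrho_*(\pi,s)=\frac1{\cosh(cs/2)}.$$
\end{cor}

\begin{proof}
By (\ref{G}), $\theta(\pi,s)\le e^{-cs/2}$. The upper bound in (\ref{main}) increases with $\theta$, so $\varrho_*(\pi,s)\le1/\cosh(cs/2)$. The rest follows from Theorem~\ref{th-ess} and $r_{ess}\le\varrho_2$.
\end{proof}

The equality $\pi=cF(1-F)$ defines the logistic laws. We denote the standard one by
$$\mu(dx):=g(x)^2\,dx,\qquad g(x):=\frac1{2\cosh(x/2)},$$
and its distribution function by $\sigma(x):=1/(1+e^{-x})$. For $\ell>0$, set
\begin{equation}\label{K}
(K_\ell f)(x):=\frac{(gf)(x+\ell)+(gf)(x-\ell)}{2\cosh(\ell/2)\,g(x)}+\tanh(\ell/2)\int_{x-\ell}^{x+\ell}f\,d\mu .
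\end{equation}
The next theorem shows that the logistic law is a threshold for Corollary~\ref{cor}. It also gives an exact criterion in the even log-concave case.

\begin{theo}\label{th-eq}\
\begin{enumerate}[(i)]
\item For every $\ell>0$, $K_\ell$ is the only kernel $P\in\cR_\ell(\mu)$ with $\varrho_2(P)\le1/\cosh(\ell/2)$.
\item Assume (A) with $c<\infty$, and that $\pi\le cF(1-F)$ on $\R$, with strict inequality at some point. Then $\varrho_*(\pi,s)>1/\cosh(cs/2)$ for every $s>0$.
\item Let $\pi$ be an even positive log-concave density with $c<\infty$. Then $\varrho_*(\pi,s)=1/\cosh(cs/2)$ for all $s>0$ if and only if
\begin{equation}\label{PI}
\forall f\in C_c^\infty(\R),\qquad \Var_\pi(f)\le\frac4{c^2}\,\pi(f'^2).
\end{equation}
\end{enumerate}
\end{theo}

\begin{aex}[Laplace distribution]
The density $\pi(x)=e^{-|x|}/2$ equals $\min(F,1-F)$, and $c=1$. By Corollary~\ref{cor} the optimal rate is $1/\cosh(s/2)$. For $s=1$, no proposal brings the essential spectral radius below $0.8868$, while some bounded continuous proposal gives $\|P^n-\Pi\|_2\le0.8869^n$ for all $n\ge1$. The corollary also covers the asymmetric Laplace densities, for which $\pi=\min(c_-F,c_+(1-F))$.
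\end{aex}

\begin{aex}[Gumbel distribution]
For $F(x)=\exp(-e^{-x})$ we have $c_+=1$, $c_-=\infty$ and $\pi=-F\log F\ge F(1-F)$. The optimal rate is again $1/\cosh(s/2)$.
\end{aex}

\begin{aex}[Gauss distribution]
Let $F=\Phi$ be the standard normal distribution function. Here $c=\infty$, so $r_{ess}(P)$ can be made arbitrarily small for any range. This is not so for $\varrho_2(P)$. The hazard rate $h=\pi/(1-\Phi)$ is convex on $\R$ \cite{Sam}, hence $G'(x)=h(x)+h(-x)$ is even and convex. The supremum in (\ref{theta}) is therefore reached at $x=-s/2$, and
$$\theta(\pi,s)=\Phi(-s/2)/\Phi(s/2).$$
Thus $0.446\le\varrho_*(\pi,1)\le0.745$, and $\varrho_*(\pi,s)$ has exact order $s^{-1}e^{-s^2/8}$ as $s\to\infty$.
\end{aex}

\section{Proof of Theorem~\ref{th-gap}}

To $P\in\cR_s(\pi)$ we associate a pair $(X,Y)$ with law $\pi(dx)P(x,dy)$. It is exchangeable, has marginals $\pi$, and satisfies $|X-Y|\le s$. Conversely, each such pair defines an element of $\cR_s(\pi)$ by disintegration. Since $P-\Pi$ is self-adjoint, $\varrho_2(P)$ is the least $\varrho\ge0$ such that
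\begin{equation}\label{cov}
\forall f\in\L^2(\pi),\qquad |\Cov(f(X),f(Y))|\le\varrho\,\Var_\pi(f).
\end{equation}
Applying one measurable map to both $X$ and $Y$ cannot increase this constant. Moreover
\begin{equation}\label{dir}
(1-\varrho_2(P))\Var_\pi(f)\le\tfrac12\,\E\big[(f(X)-f(Y))^2\big].
\end{equation}

\begin{pro}\label{pro-K}
For every $\ell>0$, we have $K_\ell\in\cR_\ell(\mu)$ and $\varrho_2(K_\ell)\le1/\cosh(\ell/2)$.
\end{pro}

\begin{proof}
The kernel (\ref{K}) is nonnegative, has range $\ell$, and $\mu(dx)K_\ell(x,dy)$ is symmetric. Put
$$D:=\cosh\frac{x+\ell}2\cosh\frac{x-\ell}2=\cosh^2\frac x2+\sinh^2\frac\ell2.$$
The two atoms of $K_\ell(x,\cdot)$ have total mass $\cosh^2(x/2)/D$. Since $\sigma(x+\ell)-\sigma(x-\ell)=\sinh(\ell)/(2D)$, the remaining part has mass $\sinh^2(\ell/2)/D$. Hence $K_\ell$ is a Markov kernel.

Let $\omega(x):=\frac12\tanh(x/2)$, so that $g'=-\omega g$ and $\omega^2+\omega'=1/4$. For $\varphi\in C_c^\infty(\R)$ define
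$$J\varphi:=g^{-2}(g\varphi)'=g^{-1}(\varphi'-\omega\varphi).$$
The range of $J$ consists of all $f\in C_c^\infty(\R)$ with $\mu(f)=0$. It is dense in $\L^2_0(\mu):=\{f\in\L^2(\mu):\mu(f)=0\}$. An integration by parts gives
\begin{equation}\label{iso}
\|J\varphi\|_{\L^2(\mu)}^2=\int\big(\varphi'^2+(\omega^2+\omega')\varphi^2\big)\,dx=\int\big(\varphi'^2+\tfrac14\varphi^2\big)\,dx .
\end{equation}
Next, (\ref{K}) yields
\begin{align*}
2\cosh(\ell/2)\,g(x)\,(K_\ell J\varphi)(x)
&=\sum_\pm\Big[(\varphi'-\omega\varphi)(x\pm\ell)\pm2\sinh(\ell/2)\,g(x)\,(g\varphi)(x\pm\ell)\Big]\\
&=\sum_\pm\big[\varphi'(x\pm\ell)-\omega(x)\varphi(x\pm\ell)\big],
\end{align*}
because $\omega(x\pm\ell)-\omega(x)=\pm2\sinh(\ell/2)\,g(x)g(x\pm\ell)$. In other words,
$$K_\ell J\varphi=\frac{J[\varphi(\cdot+\ell)]+J[\varphi(\cdot-\ell)]}{2\cosh(\ell/2)}.$$
By (\ref{iso}), translating $\varphi$ does not change the norm of $J\varphi$. So $K_\ell$ has norm at most $1/\cosh(\ell/2)$ on $\L^2_0(\mu)$.
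\end{proof}

\begin{lem}\label{lem-up}
The upper bound in (\ref{main}) holds.
\end{lem}

\begin{proof}
It is trivial for $\theta=1$. Otherwise write $\theta=e^{-\ell/2}$ with $\ell>0$. The nondecreasing map
$$\Psi(z):=\inf\{x:\pi((-\infty,x])\ge\sigma(z)\}$$
sends $\mu$ to $\pi$. Suppose that $\Psi(z')-\Psi(z)>s$, and choose $x$ with $\Psi(z)<x<x+s<\Psi(z')$. Then $p_x\ge\sigma(z)$ and $p'_x>1-\sigma(z')$. Hence $e^{-\ell}\ge\theta_x^2>e^{z-z'}$, that is, $z'-z>\ell$. Consequently
$$|z-z'|\le\ell\ \Longrightarrow\ |\Psi(z)-\Psi(z')|\le s.$$
The image under $\Psi$ of the pair associated with $K_\ell$ therefore defines some $P\in\cR_s(\pi)$, and $\varrho_2(P)\le1/\cosh(\ell/2)=2\theta/(1+\theta^2)$.
\end{proof}

\begin{lem}\label{lem-low}
The lower bound in (\ref{main}) holds. For each $\theta\in(0,1)$ it is attained by a continuous density.
\end{lem}

\begin{proof}
Let $P\in\cR_s(\pi)$ and fix $x$ with $p:=p_x>0$ and $p':=p'_x>0$. Put $A:=(-\infty,x)$, $A':=(x+s,\infty)$, $M:=[x,x+s]$ and $v:=\sqrt{p(1-p)p'(1-p')}$. Then $pp'=v\theta_x$ and $(1-p)(1-p')=v/\theta_x$. No jump joins $A$ to $A'$, so
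$$pp'=\big|\langle1_A-p,(P-\Pi)(1_{A'}-p')\rangle\big|\le\varrho_2(P)\,v.$$
Thus $\varrho_2(P)\ge\theta_x$. For $f:=1_{A'}-1_A$ we have $(f(X)-f(Y))^2\le1_M(X)+1_M(Y)$. Moreover
\begin{gather*}
\pi(M)=(1-p)(1-p')-pp'=v(\theta_x^{-1}-\theta_x),\\
\Var_\pi(f)=p(1-p)+p'(1-p')+2pp'\ge2v(1+\theta_x).
\end{gather*}
By (\ref{dir}), $1-\varrho_2(P)\le(1-\theta_x)/(2\theta_x)$. Optimizing over $x$ proves the bound.

Now fix $\theta\in(0,1)$ and $p:=\theta/(1+\theta)$. For $i=-1,0,1$, let $\pi_i$ be a continuous density supported within distance $s/8$ of $3is/4$, and let
$$\pi:=p\,\pi_{-1}+(1-2p)\,\pi_0+p\,\pi_1.$$
An interval $[x,x+s]$ with mass on both sides contains the support of $\pi_0$. Hence $p_x,p'_x\le p$, with equality at $x=-s/2$, and $\theta(\pi,s)=\theta$.

Put $m:=\min(1-\theta,(1-\theta)/(2\theta))$. Consider the chain on $\{-1,0,1\}$ which goes from $\pm1$ to $0$ with probability $m$, from $0$ to each of $\pm1$ with probability $m\theta/(1-\theta)\le1/2$, and otherwise stays put. It is reversible for $(p,1-2p,p)$. Its nontrivial eigenvalues are $1-m\ge\theta$ and $1-m(1+\theta)/(1-\theta)\in[-\theta,1-m]$. Moving the index $i$ by this chain and then drawing a fresh point from the new $\pi_i$ defines $P\in\cR_s(\pi)$ with $\varrho_2(P)=1-m$. This is the left side of (\ref{main}).
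\end{proof}

\begin{lem}\label{lem-AB}
Under (A), every $P\in\cR_s(\pi)$ satisfies $r_{ess}(P)\ge1/\cosh(cs/2)$.
\end{lem}

\begin{proof}
We may assume $c<\infty$. Let $\kappa>c$. Assumption (A) with $u=1$ shows that $\int e^{\kappa|x|}\pi(x)\,dx=\infty$. The functions $f_n(x):=e^{\kappa\min(|x|,n)/2}$ thus satisfy $\|f_n\|_2\to\infty$. So $f_n/\|f_n\|_2$ tends to $0$ locally uniformly, hence weakly in $\L^2(\pi)$. For $|x-y|\le s$, the ratio $f_n(x)/f_n(y)$ lies in $[e^{-\kappa s/2},e^{\kappa s/2}]$, whence
$$f_n(x)^2+f_n(y)^2\le2\cosh(\kappa s/2)\,f_n(x)f_n(y).$$
Taking expectations at $(X,Y)$ gives $\langle f_n,Pf_n\rangle\ge\|f_n\|_2^2/\cosh(\kappa s/2)$. A compact operator sends $f_n/\|f_n\|_2$ to $0$ in norm, so $r_{ess}(P)\ge1/\cosh(\kappa s/2)$. Let $\kappa\downarrow c$.
\end{proof}

For $F(x)=\sigma(cx)$, (\ref{G}) gives $\theta=e^{-cs/2}$, and Lemma~\ref{lem-AB} gives $\varrho_*(\pi,s)\ge2\theta/(1+\theta^2)$. As $c$ varies, the upper bound in (\ref{main}) is attained for every $\theta\in(0,1)$. This completes the proof of Theorem~\ref{th-gap}.

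\section{Proof of Theorem~\ref{th-ess}}

\begin{lem}\label{lem-comp}
If $\pi_n\to\pi$ weakly and $P_n\in\cR_s(\pi_n)$, then some $P\in\cR_s(\pi)$ satisfies $\varrho_2(P)\le\liminf_n\varrho_2(P_n)$. In particular the infimum defining $\varrho_*(\pi,s)$ is attained.
\end{lem}

\begin{proof}
The laws of the associated pairs are tight. Take a weak limit along a subsequence realizing the lower limit. It is symmetric, has marginals $\pi$, and is carried by the closed set $\{|x-y|\le s\}$. Inequality (\ref{cov}) passes to the limit for bounded continuous $f$, and these functions are dense in $\L^2(\pi)$.
\end{proof}

Assume (A), and write $\gamma:=1/\cosh(cs/2)$ and $\varrho_*:=\varrho_*(\pi,s)$. By Lemma~\ref{lem-AB}, $\gamma\le\varrho_*$. Theorem~\ref{th-ess} follows from Lemma~\ref{lem-AB}, the bound (\ref{HL}) and the next proposition. The constants in $O(\cdot)$ below are absolute.

\begin{pro}
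For every $\eps\in(0,1/20)$ there exist $P\in\cM_s(\pi)$ and $a>0$ such that $\alpha_a(P)\le\gamma+O(\eps)$ and $\varrho_2(P)\le\varrho_*+O(\eps)$.
\end{pro}

\begin{proof}
We build one kernel for the tails and one for the centre, and interpolate slowly between them.

\emph{The tails.} Choose an even continuous probability density $\Delta$ supported in $[-s,s]$, concentrated near $\pm s$ so that $\int\Delta(u)/\cosh(cu/2)\,du<\gamma+\eps$. Let $B$ be the operator with kernel $b(x,y)\,dy$, where
$$b(x,y):=\Delta(y-x)\,\frac{2\pi(y)}{\pi(x)+\pi(y)}\le2\Delta(y-x).$$
The function $\pi(x)b(x,y)$ is symmetric. By (A), for $u\ne0$ and $x\to\pm\infty$,
$$b(x,x+u)+b(x,x-u)\to2\Delta(u),\qquad \sqrt{b(x,x+u)b(x+u,x)}\to\frac{\Delta(u)}{\cosh(c_\pm u/2)}.$$
By dominated convergence we can fix $R\ge s/\eps$ such that
$$\sup_{|x|>R}|B1(x)-1|\le\eps,\qquad \beta_R(b)\le\gamma+\eps,\qquad \pi(\{|x|>R\})\le\eps^2.$$
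If $h\in\L^2(\pi)$ vanishes on $[-R,R]$, the Cauchy-Schwarz inequality in $x$ gives
\begin{align}
|\langle h,Bh\rangle|&=\Big|\int_{-s}^s\int_{|x|>R}(h\sqrt\pi)(x)\,(h\sqrt\pi)(x+u)\sqrt{b(x,x+u)b(x+u,x)}\,dx\,du\Big|\nonumber\\
&\le(\gamma+\eps)\|h\|_2^2.\label{tail}
\end{align}

\emph{The centre.} Let $(X,Y)$ be the pair of a kernel attaining $\varrho_*$. Let $\xi,\xi'$ have density $\Delta$, with $\xi$, $\xi'$ and $(X,Y)$ independent. For $\delta\in(0,1/2)$ set
$$(\tilde X,\tilde Y):=(1-2\delta)(X,Y)+\delta(\xi,\xi').$$
This pair has a bounded continuous symmetric density $j(x,y)$, which vanishes for $|x-y|>s$. Its marginal density $\tilde\pi$ tends to $\pi$ locally uniformly as $\delta\to0$. Fix $\delta$ so that $|\tilde\pi/\pi-1|\le\eps$ on $[-2R,2R]$. Applying (\ref{cov}) to $x\mapsto\E\,h((1-2\delta)x+\delta\xi)$ and using Jensen's inequality, we obtain
\begin{equation}\label{centre}
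\forall h\in\L^2(\tilde\pi),\qquad\big|\E[h(\tilde X)h(\tilde Y)]-\tilde\pi(h)^2\big|\le\varrho_*\,\tilde\pi(h^2).
\end{equation}

\emph{The interpolation.} Choose $(2/R)$-Lipschitz functions $\chi,\eta:\R\to[0,1]$ with $\chi^2+\eta^2=1$, $\chi=1$ on $[-R,R]$ and $\chi=0$ off $[-2R,2R]$. The cosine and sine of a piecewise linear function will do. Let $S$ be the operator with kernel $k(x,y)\,dy$, where
$$k(x,y):=\chi(x)\chi(y)\frac{j(x,y)}{\pi(x)}+\eta(x)\eta(y)\,b(x,y).$$
The function $k$ is bounded and continuous, vanishes for $|x-y|>s$, and $\pi(x)k(x,y)$ is symmetric. Since $\chi$ and $\eta$ vary by at most $2\eps$ over a distance $s$, the continuous function $Z:=S1$ satisfies
$$|Z-1|\le\big|\chi^2\tilde\pi/\pi+\eta^2B1-1\big|+2\eps(1+\eps)+4\eps\le8\eps.$$
Let $\|f\|_2=1$. From (\ref{tail}), (\ref{centre}) and $\gamma\le\varrho_*\le1$,
$$\big|\langle f,Sf\rangle-\tilde\pi(\chi f)^2\big|\le\varrho_*(1+\eps)\|\chi f\|_2^2+(\gamma+\eps)\|\eta f\|_2^2\le\varrho_*+\eps.$$
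Also $|\tilde\pi(\chi f)-\pi(f)|\le\|\chi\tilde\pi/\pi-1\|_2\le2\eps$. Hence $\|S-\Pi\|_2\le\varrho_*+O(\eps)$.

Finally, the proposal $q(x,y):=k(x,y)/Z(x)$ defines a kernel $P\in\cM_s(\pi)$ with
$$t(x,y)=\frac{k(x,y)}{\max(Z(x),Z(y))}=(1+O(\eps))\,k(x,y),\qquad r(x)=O(\eps).$$
Schur's test gives $\|P-S\|_2=O(\eps)$, so $\varrho_2(P)\le\varrho_*+O(\eps)$. For $|x|>2R$ we have $k(x,y)\le b(x,y)$ and $k(y,x)\le b(y,x)$. Therefore $\beta_{2R}(t)\le(1+O(\eps))\beta_R(b)$, and $\alpha_{2R}(P)\le\gamma+O(\eps)$.
\end{proof}

\section{Proof of Theorem~\ref{th-eq}}

\begin{proof}[Proof of (i)]
Put $\theta:=e^{-\ell/2}$ and $\rho:=2\theta/(1+\theta^2)=1/\cosh(\ell/2)$. Let $P\in\cR_\ell(\mu)$ satisfy $\varrho_2(P)\le\rho$. By Proposition~\ref{pro-K}, $K_\ell$ is one such kernel. The functions
$$e_z:=\frac{\sigma(z)-1_{(-\infty,z]}}{g(z)},\qquad z\in\R,$$
span a dense subspace of $\L^2_0(\mu)$. For $z\le z'$,
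$$\langle e_z,e_{z'}\rangle=\frac{\sigma(z)(1-\sigma(z'))}{g(z)g(z')}=e^{-(z'-z)/2},\qquad\langle e_z,(I-P)e_{z'}\rangle=\frac{\mathbb P(X\le z,\ Y>z')}{g(z)g(z')}.$$
In particular
\begin{equation}\label{band}
|z-z'|\ge\ell\ \Longrightarrow\ \langle e_z,(I-P)e_{z'}\rangle=0.
\end{equation}

Fix $z$, and let $w_k:=\langle e_{z+k\ell},(I-P)e_{z+k\ell}\rangle$ for $k\in\Z$. We first show that every $w_k$ equals $w:=(1-\theta^2)/(1+\theta^2)$. For a finitely supported real sequence $u$ and $\nu\in\{-1,1\}$, put
$$f_u^\nu:=\sum_k\nu^ku_k\,e_{z+k\ell},\qquad \mathcal D(u):=\sum_k(u_{k+1}-u_k)^2.$$
By (\ref{band}), $\langle f^\nu_u,(I-P)f^\nu_u\rangle=\sum_kw_ku_k^2$. Moreover
$$\|f^\nu_u\|_2^2=\sum_{j,k}(\nu\theta)^{|j-k|}u_ju_k=\frac{1+\nu\theta}{1-\nu\theta}\sum_ku_k^2-\frac12\sum_{j,k}(\nu\theta)^{|j-k|}(u_j-u_k)^2,$$
and the last double sum has modulus at most $\mathcal D(u)\sum_{m\in\Z}m^2\theta^{|m|}$. Observe that
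$$\rho I-\nu P=\nu\big[(I-P)-(1-\nu\rho)I\big],\qquad(1-\nu\rho)\,\frac{1+\nu\theta}{1-\nu\theta}=w.$$
The operator $\rho I-\nu P$ is nonnegative on $\L^2_0(\mu)$. Hence, for a constant $C$ depending only on $\ell$,
\begin{equation}\label{crit}
0\le\langle f^\nu_u,(\rho I-\nu P)f^\nu_u\rangle\le\nu\sum_k(w_k-w)u_k^2+C\,\mathcal D(u).
\end{equation}
Using both signs gives $|\sum_k(w_k-w)u_k^2|\le C\,\mathcal D(u)$. By polarization,
$$\Big|\sum_k(w_k-w)u_kv_k\Big|\le C\sqrt{\mathcal D(u)\mathcal D(v)}$$
for all finitely supported $u,v$. Take $v=1_{\{j\}}$ and $u=u^{(n)}$, where $u^{(n)}_k:=(1-|k|/n)_+$. Since $\mathcal D(u^{(n)})=2/n$, letting $n\to\infty$ gives $w_j=w$.

The right side of (\ref{crit}) now tends to $0$ for $u=u^{(n)}$. A nonnegative operator $N$ satisfies $\|Nf\|^2\le\|N\|\langle f,Nf\rangle$, so $(\rho I-\nu P)f^\nu_{u^{(n)}}\to0$ in norm. The same holds with $K_\ell$ in place of $P$. Therefore
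\begin{equation}\label{null}
(P-K_\ell)f^\nu_{u^{(n)}}\longrightarrow0\quad\text{in }\L^2(\mu).
\end{equation}
Let $d(x,y):=\langle e_x,(P-K_\ell)e_y\rangle$. By (\ref{band}), applied to both kernels, $d(x,y)=0$ when $|x-y|\ge\ell$. For $z'\in[z,z+\ell]$, take the scalar product of (\ref{null}) with $e_{z'}$. Only $k=0$ and $k=1$ contribute, so
$$d(z,z')+\nu\,d(z+\ell,z')=0\qquad(\nu=\pm1).$$
Thus $d(z,z')=0$. Since $z$ is arbitrary and $d$ is symmetric, $d$ vanishes identically, and $P=K_\ell$.
\end{proof}

\begin{proof}[Proof of (ii)]
Suppose the conclusion fails for some $s$. By Lemma~\ref{lem-comp}, some $P\in\cR_s(\pi)$ has $\varrho_2(P)\le1/\cosh(cs/2)$. Let $(X,Y)$ be its pair. The map $G$ sends $\pi$ to $\mu$ and is $c$-Lipschitz by (\ref{G}). By (i), $(G(X),G(Y))$ is the pair of $K_{cs}$. Since $G'<c$ on some interval, the open set $O:=\{x:G(x+s)<G(x)+cs\}$ is nonempty. On the event $\{X\in O\}$, which has positive probability, $G(Y)<G(X)+cs$. This is impossible, because $K_{cs}(z,\{z+cs\})>0$ for every $z$.
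\end{proof}

For (iii), the kernel $K_\ell$ is replaced by a wave propagator.

\begin{lem}\label{lem-wave}
Let $\kappa>0$ and let $\pi=e^{-U}$ be a probability density, where $U$ is smooth and convex, $|U'|\le\kappa$, and $U''$ is bounded. Suppose that $0\le\lambda\le\kappa^2/4$ and that $\lambda\Var_\pi(f)\le\pi(f'^2)$ for all $f\in C_c^\infty(\R)$. Then
$$\varrho_*(\pi,s)\le\frac{\cosh\big(s\sqrt{\kappa^2/4-\lambda}\,\big)}{\cosh(\kappa s/2)}.$$
\end{lem}

\begin{proof}
The function $V:=(\kappa^2-U'^2)/4+U''/2$ is bounded and nonnegative. The operator $H:=-d^2/dx^2-V$ is self-adjoint on $\L^2(dx)$, with domain the Sobolev space $W^{2,2}(\R)$ and core $C_c^\infty(\R)$. With $\psi:=\sqrt\pi\in W^{2,2}(\R)$ we have
$$H\psi=-\frac{\kappa^2}4\psi,\qquad\langle\psi f,H(\psi f)\rangle_{\L^2(dx)}=\pi(f'^2)-\frac{\kappa^2}4\pi(f^2)\quad(f\in C_c^\infty(\R)).$$
Hence $H\ge\lambda-\kappa^2/4$ on the orthogonal complement of $\psi$.

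Let $C(\tau):=\cos(\tau\sqrt H)$ for $\tau\ge0$, where $\cos(\tau\sqrt z)=\cosh(\tau\sqrt{-z})$ for $z<0$. For $\varphi\in W^{2,2}(\R)$, $C(\tau)\varphi$ solves $\partial_\tau^2y=\partial_x^2y+Vy$ with initial data $(\varphi,0)$. The formulas of d'Alembert and Duhamel give
$$C(\tau)=C_0(\tau)+\int_0^\tau S_0(\tau-v)\,V\,C(v)\,dv,$$
where $C_0(\tau)\varphi(x):=\frac12[\varphi(x+\tau)+\varphi(x-\tau)]$ and $S_0(\tau)\varphi(x):=\frac12\int_{x-\tau}^{x+\tau}\varphi$. Iteration expresses $C(s)$ as a series whose $n$-th term has norm at most $\|V\|_\infty^ns^{2n}/(2n)!$. Since $V\ge0$, each term is given by a nonnegative kernel of range $s$. Set
$$Pf:=\frac{C(s)(\psi f)}{\cosh(\kappa s/2)\,\psi}.$$
This operator is self-adjoint on $\L^2(\pi)$, has a nonnegative kernel of range $s$, and satisfies $P1=1$. So $P\in\cR_s(\pi)$. The spectral theorem on the orthogonal complement of $\psi$ gives the stated bound for $\varrho_2(P)$.
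\end{proof}

\begin{proof}[Proof of (iii)]
Assume (\ref{PI}). The function $U:=-\log\pi$ is convex and, being even, $c$-Lipschitz. Convolve $U$ with smooth compactly supported mollifiers and normalize. This gives densities $\pi_n=e^{-U_n}$, where $U_n$ is smooth and convex, $|U_n'|\le c$, $U_n''$ is bounded, and $\eps_n:=\|U_n-U\|_\infty\to0$. Since $\Var_\pi(f)=\min_m\pi((f-m)^2)$, inequality (\ref{PI}) implies
$$\lambda_n\Var_{\pi_n}(f)\le\pi_n(f'^2),\qquad\lambda_n:=e^{-2\eps_n}c^2/4.$$
Lemma~\ref{lem-wave} with $\kappa=c$, followed by Lemma~\ref{lem-comp}, gives $\varrho_*(\pi,s)\le1/\cosh(cs/2)$. Lemma~\ref{lem-AB} gives equality.

Conversely, assume that $\varrho_*(\pi,s)=1/\cosh(cs/2)$ for all $s$. For $f\in C_c^\infty(\R)$, (\ref{dir}) yields
$$\Big(1-\frac1{\cosh(cs/2)}\Big)\Var_\pi(f)\le\frac{s^2}2\int\sup_{|u|\le s}f'(x+u)^2\,\pi(x)\,dx.$$
Dividing by $s^2$ and letting $s\to0$ gives (\ref{PI}).
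\end{proof}

\section{Conclusion}

The finite range assumption limits the two spectral quantities in different ways.
\begin{enumerate}
\item Under (A), the optimal essential spectral radius depends only on the slower tail, and equals $1/\cosh(cs/2)$. Once the proposal is optimized, no refinement of the bound (\ref{HL}) can give a smaller number.
\item The optimal convergence rate depends on the whole target, and is determined within a factor $2$ by $\theta(\pi,s)$. It equals the optimal essential spectral radius for the Laplace target, and is strictly larger for the Gauss target.
\end{enumerate}
The kernels of Lemma~\ref{lem-up} use the quantile function of $\pi$, so they are benchmarks for practical samplers rather than substitutes for them. The exact value of $\varrho_*(\pi,s)$ for the Gauss target, and the corresponding problem in higher dimension, are not settled here.

\begin{thebibliography}{99}

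\bibitem{BH} S.~G. Bobkov and C.~Houdr\'e. Weak dimension-free concentration of measure. \emph{Bernoulli} 6, 2000.

\bibitem{BDSX} S.~Boyd, P.~Diaconis, J.~Sun and L.~Xiao. Fastest mixing Markov chain on a path. \emph{Amer. Math. Monthly} 113:70--74, 2006.

\bibitem{BDX} S.~Boyd, P.~Diaconis and L.~Xiao. Fastest mixing Markov chain on a graph. \emph{SIAM Rev.} 46, 2004.

\bibitem{Bro} R.~Brooks. On the spectrum of non-compact manifolds with finite volume. \emph{Math. Z.} 187, 1984.

\bibitem{CGY} F.~R.~K. Chung, A.~Grigor'yan and S.-T. Yau. Upper bounds for eigenvalues of the discrete and continuous Laplace operators. \emph{Adv. Math.} 117, 1996.

\bibitem{DHKS} D.~Damanik, D.~Hundertmark, R.~Killip and B.~Simon. Variational estimates for discrete Schr\"odinger operators with potentials of indefinite sign. \emph{Comm. Math. Phys.} 238, 2003.

\bibitem{FK} J.~A. Fill and J.~Kahn. Comparison inequalities and fastest-mixing Markov chains. \emph{Ann. Appl. Probab.} 23:1778--1816, 2013.

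\bibitem{FT} J.~Friedman and J.-P. Tillich. Laplacian eigenvalues and distances between subsets of a manifold. \emph{J. Differential Geom.} 56, 2000.

\bibitem{Fuj} K.~Fujiwara. Growth and the spectrum of the Laplacian of an infinite graph. \emph{Tohoku Math. J.} 48, 1996.

\bibitem{HL} L.~Herv\'e and J.~Ledoux. A computable bound of the essential spectral radius of finite range Metropolis-Hastings kernels. arXiv:1611.07809, 2016.

\bibitem{JY} S.~F. Jarner and W.~K. Yuen. Conductance bounds on the $L^2$ convergence rate of Metropolis algorithms on unbounded state spaces. \emph{Adv. in Appl. Probab.} 36, 2004.

\bibitem{KLT} T.~C. Kwok, L.~C. Lau and K.~C. Tung. Cheeger inequalities for vertex expansion and reweighted eigenvalues. arXiv:2203.06168, 2022.

\bibitem{LZ} S.~Livingstone and G.~Zanella. The Barker proposal: combining robustness and efficiency in gradient-based MCMC. \emph{J. R. Stat. Soc. Ser. B} 84, 2022.

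\bibitem{OZ} S.~Olesker-Taylor and L.~Zanetti. Geometric bounds on the fastest mixing Markov chain. arXiv:2111.05816, 2021.

\bibitem{PCPT} A.~Patr\'on, A.~D. Chepelianskii, A.~Prados and E.~Trizac. On the optimal relaxation rate for the Metropolis algorithm in one dimension. arXiv:2402.11267, 2024.

\bibitem{Roch} S.~Roch. Bounding fastest mixing. \emph{Electron. Comm. Probab.} 10:282--296, 2005.

\bibitem{Sam} M.~R. Sampford. Some inequalities on Mill's ratio and related functions. \emph{Ann. Math. Statist.} 24, 1953.

\end{thebibliography}

\end{document}
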